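\documentclass[preprint,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\setlim}{\operatornamewithlimits{setlim}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WF}{\hat{\theta}_{\text{WF}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{Risk-averse estimation and Wallace-Freeman: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Brand states that three invariance axioms on a loss function
force every risk-averse estimator for a well-behaved continuous problem to
select Wallace-Freeman estimates. We give a shorter, self-contained proof.
On step densities, permutation symmetry identifies the second-order term of
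the loss. A Taylor estimate, uniform in the number of steps, carries this over
to general densities, and Fatou's lemma then locates the estimator.

We also show that the printed hypotheses, which contain no integrability
condition, are met by no loss function at all. This settles the theorem as
printed. Our main argument proves it under a domination condition that makes
the hypotheses satisfiable.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A Bayesian point estimator turns an observation $x$ into a guess for a
parameter $\theta$. Brand \cite{brand2018} studied the estimators that arise
when every appreciable error counts as a total failure, and called them risk
averse. The main theorem of that paper \cite[Theorem~2]{brand2018} concerns
continuous problems. It says that if errors are measured by a loss function
satisfying three invariance axioms, all that remains is the Wallace-Freeman
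estimator \cite{wf},
\[
\WF(x)\defeq\argmax_{\theta}\frac{f(\theta|x)}{\sqrt{|I_\theta|}},
\]
where $|I_\theta|$ is the determinant of the Fisher information matrix.
Jermyn \cite{jermyn} had earlier obtained this estimator as the posterior mode
relative to the Fisher volume. A later paper \cite{brand2024} recasts the
axiomatic result for ``error intolerant'' estimators. Its formal proofs are in
a supplement that we have not examined, and our comparisons are with
\cite{brand2018}.

The difficulty is to show that the Hessian of the loss is a constant multiple
of $I_\theta$. In \cite{brand2018}, the loss is first shown to depend only on
the quantile function of the likelihood ratio. This takes a continuity theorem
for quantile functions and a convergence analysis for the rearrangements of
$2^M$ auxiliary densities, $M$ being the parameter dimension. The loss is then
differentiated twice as a functional of the likelihood ratio. Finally,
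convergence rates are estimated in order to exchange a limit with an argmax.

We need none of these three steps. Instead, we prove one uniform Taylor
estimate for step densities (Lemma~\ref{L:uniform}). It shows that the leading
term of the loss is a quadratic form, which symmetry determines. It also lets
us send the number of steps to infinity. A one-sided limit then finishes the
proof, with no special treatment for maxima on the boundary.

Several ingredients are borrowed. The normalisation of the prior in
Lemma~\ref{L:pairs} and the stacking of boxes in Lemma~\ref{L:steps} come from
\cite{brand2018}, and are proved again here. The symmetry argument goes back to
\v{C}encov \cite{cencov}; see also Campbell \cite{campbell}. Reaching general
sample spaces by a limit was suggested by Amari and Nagaoka \cite{amari}, and
uniqueness theorems for such spaces appear in \cite{ay,le,bauer}. Those
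theorems start from a bilinear form with some continuity, which we are not
given, and we do not invoke them. The gluing of small paths in
Lemma~\ref{L:uniform} is the method of Boman \cite{boman} and of the general
curve lemma \cite[Section~12]{km}. The last step is the usual hypo-convergence
argument, which Bassett and Deride \cite{bassett} apply to posterior modes.

One point about the statement needs care. The definitions in \cite{brand2018}
impose no integrability condition, although the proof there differentiates
under the integral sign. We show in Section~\ref{S:necessity} that, read
literally, they admit no loss function, so the printed theorem is true but
empty. This is clearly not the intention, since squared Hellinger distance is
offered there as an example. We therefore prove the theorem both as printed and
under an explicit domination condition, which restores that example.

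\section{Background}

\subsection{Bayes estimation}

The dimensions $M$ and $N$ are fixed throughout, as in \cite{brand2018}.
A (continuous) \emph{problem} is a random pair
$(\boldsymbol{x},\boldsymbol{\theta})$ with a positive density $f(x,\theta)$ on
$X\times\Theta\subseteq\R^N\times\R^M$, whose likelihoods
$f_\theta=f(\cdot|\theta)$ are pairwise distinct distributions. Densities are
extended by zero outside $X$, which we call their \emph{support}. The Fisher
information is
\[
I_\theta=\int_X\frac{\nabla_\theta f_\theta\,(\nabla_\theta f_\theta)^T}{f_\theta}\,\mathrm{d}x.
\]

A \emph{loss function} assigns to each problem a map
$L=L_{(\boldsymbol{x},\boldsymbol{\theta})}:\Theta\times\Theta\to[0,\infty)$
that vanishes exactly on the diagonal. It is \emph{discriminative} for the
problem if, for each $\theta$, both $L(\theta,\cdot)$ and $L(\cdot,\theta)$ are
bounded away from zero outside any neighbourhood of $\theta$.

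\subsection{Set-valued estimators}

An argmax is a set, so estimators are set-valued. An estimator is
\emph{well-defined} if its values are nonempty, and is a \emph{point estimator}
if they are singletons. For $\WF$, being well-defined includes that every
$I_\theta$ is positive definite, as in the proof of
\cite[Theorem~2]{brand2018}. We write $\setlim_{k\to\infty}B_k$ for the set of
all limits of points $\theta_k\in B_k$ taken along a subsequence of the indices.

\section{Risk-averse estimation}

\begin{defi}
An \emph{attenuation function} is a non-increasing $C^1$ function
$A:[0,\infty)\to[0,\infty)$ with $A(0)>0$ that vanishes from some $a_0$ onwards.
The \emph{risk-averse estimator} determined by $L$ and $A$ is
\[
\hat{\theta}_{L,A}(x)\defeq\setlim_{k\to\infty}\;\argmax_{\theta\in\Theta}
\int_\Theta f(\theta'|x)\,A(kL(\theta',\theta))\,\mathrm{d}\theta'.
\]
\end{defi}

\section{The axioms}

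The three axioms express invariance to the representation of the parameter, to
the representation of the observation, and to irrelevant alternatives.

\begin{description}
\item[IRP:] $L_{(\boldsymbol{x},F(\boldsymbol{\theta}))}(F(\theta_1),F(\theta_2))
=L_{(\boldsymbol{x},\boldsymbol{\theta})}(\theta_1,\theta_2)$ for each
differentiable bijection $F$ of $\R^M$ with nonvanishing Jacobian.
\item[IRO:] $L_{(G(\boldsymbol{x}),\boldsymbol{\theta})}
=L_{(\boldsymbol{x},\boldsymbol{\theta})}$ for each piecewise differentiable
bijection $G$ of $\R^N$ with nonvanishing Jacobian.
\item[IIA:] $L(\theta_1,\theta_2)$ is determined by $\theta_1$, $\theta_2$,
$f(\cdot,\theta_1)$ and $f(\cdot,\theta_2)$.
\end{description}

As in \cite{brand2018}, $G$ may jump between pieces. We only use maps that move
finitely many boxes affinely and fix everything else. All boxes are products of
half-open intervals $(a,b]$.

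\section{The continuous case}

\subsection{Well-behaved problems}

A problem is \emph{well-behaved} if $\Theta$ is compact and is the closure of
an open set, and if $f(x,\theta)$ is piecewise continuous in $x$ for each
$\theta$ and $C^3$ in $\theta$ for each $x$. A loss function is
\emph{well-behaved} if it has the following three properties.

\begin{description}
\item[Smooth:] On every well-behaved problem, the first three derivatives of
$L(\theta_1,\theta_2)$ in $\theta_1$ exist and are continuous in
$(\theta_1,\theta_2)$.
\item[Sensitive:] The Hessian $H^\theta$ of $L(\cdot,\theta)$ at $\theta$ is
nonzero for some $\theta$ in some well-behaved problem.
\item[Problem-continuous:] If a sequence of well-behaved problems shares its
prior with a limit problem, and the likelihoods converge in measure at each
$\theta$, then the losses converge pointwise to that of the limit problem.
\end{description}

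We use the last property only for convergence in $L^1$. Derivatives on $\Theta$
are those of an extension to a neighbourhood of $\Theta$. This convention
underlies the uniform Taylor formula in \cite[Lemma~5]{brand2018} and is
explicit in \cite[Section~1.1]{brand2024}.

We call the above the \emph{printed reading}. To describe the other one, fix
any exponent $\rho\ge2$.

\begin{defi}
A family of densities $g_z$ with a common support, indexed by $z$ in an open
set, is \emph{dominated} if it is $C^3$ in $z$ and its envelope
\[
W_g(x)\defeq\max_{0\le|\alpha|\le3}\;\sup_z\;
g_z(x)\left|\frac{\partial_z^\alpha g_z(x)}{g_z(x)}\right|^\rho
\]
is integrable.
\end{defi}

In the \emph{dominated reading}, a well-behaved problem must also have
dominated likelihoods. Smoothness and problem-continuity of $L$ are then
demanded on these problems only.

The envelope bounds $g_z$, $|\partial^\alpha g_z|$ and
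$|\partial^\alpha g_z|^2/g_z$. Thus, for a dominated family we may
differentiate three times under the integral sign, the densities vary
continuously in $L^1$, and the Fisher information is continuous. By the chain
rule, domination survives substituting for $z$ a $C^3$ map with bounded
derivatives.

\subsection{The main theorem}

\begin{thm}[{\cite[Theorem~2]{brand2018}}]\label{T:main}
Adopt either reading. Take a well-behaved problem on which $\WF$ is
well-defined, and a well-behaved loss function $L$ that is discriminative for
it and satisfies IRP, IRO and IIA. Then, for every attenuation function $A$ and
every $x\in X$,
\[
\emptyset\ne\hat{\theta}_{L,A}(x)\subseteq\WF(x).
\]
Consequently, $\hat{\theta}_{L,A}=\WF$ whenever $\WF$ is a point estimator.
\end{thm}

In the lemmas of this subsection, $L$ is well-behaved and satisfies the three
axioms. Lemma~\ref{L:pairs} holds in both readings, and is all that
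Section~\ref{S:necessity} needs to settle the printed one. After it, we work in
the dominated reading.

Our auxiliary problems all have uniform priors. To give them $M$ parameters and
distinct likelihoods, we use the \emph{tilts}
\[
p^u\defeq\frac{p\,e^{u\cdot\psi}}{\int p\,e^{u\cdot\psi}},\qquad
\psi(x)=(\sin x_1,\sin2x_1,\ldots,\sin Mx_1),\qquad u\in\R^M,
\]
where $x_1$ is the first coordinate of $x$. For $u\ne0$, the analytic function
$u\cdot\psi$ is not constant on any set of positive measure, so
$u\mapsto p^u$ is injective. As $u\to0$, we have $p^u/p\to1$ uniformly in $p$
and $x$. If $(g_z)$ is dominated, then so is $(g_z^u)$ for bounded $u$, because
the factor $g_z^u/g_z$, its reciprocal and its first three derivatives in
$(z,u)$ are bounded. We write $e_1$ for the first basis vector of $\R^M$.

\begin{lemma}\label{L:pairs}
The value $L(\theta_1,\theta_2)$ depends only on $p=f_{\theta_1}$ and
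$q=f_{\theta_2}$. This defines $L(p,q)$ for all pairs of piecewise continuous
densities with a common support. It is continuous in $L^1\times L^1$ at each
such pair with $p\ne q$. Moreover, $L(p^u,q)\to L(p,q)$ as $u\to0$, even if
$p=q$.
\end{lemma}

\begin{proof}
Let $\theta_1\ne\theta_2$. An affine bijection takes them to $e_1$ and $0$.
Follow it by a diffeomorphism of the first coordinate that fixes $0$ and $1$,
with slopes there chosen to make both prior densities equal to $1$. By IRP the
loss is unchanged, and by IIA it is now determined by $p$ and $q$.

Given $p\ne q$, use the likelihoods $q^u$ at $u$ and $p^u$ at $e_1+u$, for
$|u|\le r$. For small $r$ they are distinct and form a well-behaved problem. If
$(p_n,q_n)\to(p,q)$ in $L^1$, the same $r$ serves for all large $n$, and the
tilts converge in $L^1$. Problem-continuity gives $L(p_n,q_n)\to L(p,q)$. For
$p=q$, the last claim follows from smoothness on the problem
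$(q^u)_{|u|\le1}$.
\end{proof}

We next reduce to step densities. For $m=2,4,8,\ldots$, cut $(0,1]^N$ along the
first coordinate into $m$ equal slabs $S_1,\ldots,S_m$. Let $\mathcal{S}_m$ be
the set of positive densities on this cube that are constant on each slab. Let
$\one$ be the uniform density on the cube, and put
\[
D(g)\defeq L(g,\one).
\]
By IRO, permuting the slabs does not change $D$.

Now fix a piecewise continuous density $q$. Every non-atomic Borel probability
measure on $\R^N$ is carried to Lebesgue measure on $[0,1]$ by a Borel
isomorphism \cite[Theorem~17.41]{kechris}. Pulling back the dyadic intervals,
we obtain for each $m$ a partition into cells $E_1,\ldots,E_m$ of
$q$-probability $1/m$. As with dyadic averages on $[0,1]$, the $q$-averages over
the cells of a function in $L^1(q)$ or $L^2(q)$ converge to it in that space.
Let $T_m\varphi$ be the function equal to $m\int_{E_i}\varphi$ on $S_i$. This
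value is the $q$-average of $\varphi/q$ over $E_i$, so $T_mq=\one$ and
\begin{equation}\label{Eq:L2}
\int(T_m\varphi)^2\longrightarrow\int_X\frac{\varphi^2}{q}
\end{equation}
for every $\varphi$ supported on $X$ for which the right side is finite.

\begin{lemma}\label{L:steps}
If $p$ is a piecewise continuous density with the same support as $q$, then
$D(T_mp)\to L(p,q)$.
\end{lemma}

\begin{proof}
We may assume $p\ne q$. The densities $mq\chi_{E_i}$, where $\chi$ denotes an
indicator, have disjoint supports. Approximate them to within $1/m$ in $L^1$ by
histogram densities $\pi_i$, supported on disjoint finite unions of grid cubes.
(Take very close histogram approximations on a common grid, keep only a largest
one on each cube, and normalise. Little is lost, since their pairwise minima
are small in $L^1$.) By convergence of the cell averages of $p/q$,
\[
p_m\defeq\sum_i\Big(\int_{E_i}p\Big)\pi_i\longrightarrow p,\qquad
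q_m\defeq\sum_i\frac{\pi_i}{m}\longrightarrow q\qquad\text{in }L^1.
\]

Slice $S_i$ into boxes, one for each cube in the support of $\pi_i$, with
volumes proportional to the $\pi_i$-masses of the cubes. Map each cube affinely
onto its box. This sends $\pi_i$ to the uniform density on $S_i$, and hence
$(p_m,q_m)$ to $(T_mp,\one)$. The map extends to a bijection of $\R^N$: inside
a large cube, cut the complements of its domain and of its range into equally
many boxes and match these affinely, and outside use the identity. By IRO and
Lemma~\ref{L:pairs}, $D(T_mp)=L(p_m,q_m)\to L(p,q)$.
\end{proof}

Convergence of losses does not by itself give convergence of Hessians. The next
lemma supplies the missing uniformity. A \emph{patch} is a $C^3$ map
$g:(-1,1)^2\to\mathcal{S}_m$, for some $m$, with $g(0,0)=\one$. For $C>1$, call
a function $\phi$ \emph{$C$-quadratic} if some polynomial $P$ of degree at most
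two satisfies
\[
|\phi(t)-P(t)|\le C|t|^3\qquad\text{for }|t|\le1/C.
\]
A pointwise limit of $C$-quadratic functions is $C$-quadratic, because their
polynomials are bounded at three points and so have a convergent subsequence.

\begin{lemma}\label{L:uniform}
For each $B$ there is a $C>1$, independent of $m$, such that
$t\mapsto D(g(s,t))$ is $C$-quadratic for every patch $g$ with $\int W_g\le B$
and every $|s|\le1/C$.
\end{lemma}

\begin{proof}
Suppose not. We glue a sequence of counterexamples into one problem on which
$L$ is not smooth.

For $n\ge1$, let $J_n=(2^{-n},2^{1-n})$, with midpoint $\tau_n$. Take a smooth
function $\beta_n$, compactly supported in $J_n$, that equals $1$ within some
distance $r_n>0$ of $\tau_n$. Choose $\epsilon_n\in(0,1)$ so small that, for
any $|s_n|\le\epsilon_n$, the path
\[
z_n(\tau)=\beta_n(\tau)\,\big(s_n,\;\epsilon_n(\tau-\tau_n)\big)
\]
and its first three derivatives are bounded by $2^{-n}$. Put
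$C_n=n/(r_n\epsilon_n^3)$. By assumption, there are a patch $g_n$, whose
envelope $W_n$ has integral at most $B$, and an $|s_n|\le1/C_n$, such that
$D(g_n(s_n,\cdot))$ is not $C_n$-quadratic. Permute the slabs to make $W_n$
non-increasing in $x_1$. Then $W_n(x)\le B/x_1$.

Let $\Gamma(\tau)=g_n(z_n(\tau))$ on $J_n$, and $\Gamma(\tau)=\one$ at all other
real $\tau$. On $J_n$, the chain rule bounds the first three derivatives of
$\Gamma$ by $c\,2^{-n}\max_{|\alpha|\le3}|(\partial^\alpha g_n)(z_n(\tau))|$,
with an absolute constant $c\ge1$. Hence the series
$\Gamma=\one+\sum_n(g_n\circ z_n-\one)$ converges in $C^3(\R)$ at every $x$ in
the cube, and $W_\Gamma\le1+c^\rho\sum_n2^{-n}W_n$. So $\Gamma$ is dominated.

A small tilt will make its members distinct. There is an $\eta_n\in(0,1)$ such
that
\begin{equation}\label{Eq:tilted}
t\longmapsto D\big(g_n(s_n,t)^{u(t)}\big)\quad\text{is not $C_n$-quadratic
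whenever }\sup_t|u(t)|\le\eta_n.
\end{equation}
Otherwise, Lemma~\ref{L:pairs} would make $D(g_n(s_n,\cdot))$ a pointwise limit
of $C_n$-quadratic functions. Choose a smooth $\lambda$, strictly increasing on
$[0,1]$, with $\lambda(0)=0$ and $\lambda\le\eta_n$ on each
$J_n$.\footnote{For example,
$\lambda(\tau)=\sum_n2^{-n}\min(\eta_1,\ldots,\eta_n)\,\omega(\tau-2^{-n})$,
where $\omega(y)=e^{-1/y}$ for $y>0$ and $\omega(y)=0$ otherwise.} Define
\[
f_{\tau,\xi}=\Gamma(\tau)^{(\lambda(\tau),\xi)},\qquad
(\tau,\xi)\in[0,1]\times[0,1]^{M-1}.
\]
If tilts of two step densities by $u$ and $u'$ agree, then $(u-u')\cdot\psi$ is
constant on a slab, so $u=u'$. These likelihoods are therefore distinct. They
form a well-behaved problem with $f_{0,0}=\one$.

By smoothness, $\Phi(\tau)=D(f_{\tau,0})$ satisfies $|\Phi'''|\le K$ on $[0,1]$
for some $K$. By Taylor's theorem, $t\mapsto\Phi(\tau_n+t/\epsilon_n)$ is then
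$C_n$-quadratic for $n\ge K$. But $z_n(\tau_n+t/\epsilon_n)=(s_n,t)$ for
$|t|\le1/C_n$, so this contradicts \eqref{Eq:tilted}.
\end{proof}

\begin{lemma}\label{L:Fisher}
There is a $\gamma>0$ such that $H^\theta=2\gamma I_\theta$ at every $\theta$
in every well-behaved problem.
\end{lemma}

\begin{proof}
Let $Z_m$ be the space of functions on the cube that are constant on each of
the $m$ slabs and have integral zero. For $v,w\in Z_m$ bounded in absolute
value by $1/4$, the patch $\one+sv+tw$ has envelope at most $2$, so
Lemma~\ref{L:uniform} applies to all these patches with a single $C$.

First take $s=0$. Since $D\ge0$ and $D(\one)=0$, the approximating polynomial
has no constant or linear term. Thus
$Q(w)\defeq\lim_{t\to0}t^{-2}D(\one+tw)$ exists on $Z_m$, is homogeneous of
degree two, and satisfies
\begin{equation}\label{Eq:Q}
D(\one+w)=Q(w)+O(\|w\|_\infty^3)\qquad\text{as }w\to0.
\end{equation}

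Next take $t=as$. For small $s$, the quantity $s^{-2}D(\one+s(v+aw))$ is within
$C|s||a|^3$ of a polynomial in $a$ of degree at most two, as long as
$|as|\le1/C$. Letting $s\to0$ shows that $a\mapsto Q(v+aw)$ is such a
polynomial. By homogeneity, this holds for all $v,w\in Z_m$. Interpolating in
one coordinate at a time, we see that $Q$ is a polynomial, and hence a
quadratic form.

The form $w\mapsto Q(w-\int w)$ is symmetric in the $m$ slab values of $w$, so
its matrix has one common diagonal entry and one common off-diagonal entry. It
is therefore a linear combination of $\int w^2$ and $(\int w)^2$, which gives
\begin{equation}\label{Eq:gamma}
Q(w)=\gamma\int w^2\qquad(w\in Z_m).
\end{equation}
Here $\gamma\ge0$, and $\gamma$ does not depend on $m$ because
$Z_2\subseteq Z_m$.

Now let $\theta$ be an interior point in any well-behaved problem. For a small
$h\in\R^M$, put $p_t=f_{\theta+th}$ for $|t|<1$, and build $T_m$ from $q=p_0$.
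Then $g(s,t)=T_mp_t$ is a patch. H\"older's inequality,
\[
\frac{\big|\int_{E_i}\partial_t^jp_t\big|^\rho}{\big(\int_{E_i}p_t\big)^{\rho-1}}
\le\int_{E_i}p_t\left|\frac{\partial_t^jp_t}{p_t}\right|^\rho
\qquad(0\le j\le3),
\]
gives $\int W_g\le\int W_p<\infty$. By Lemma~\ref{L:uniform},
$t\mapsto D(T_mp_t)$ is $C$-quadratic for some $C$ independent of $m$.
Equations \eqref{Eq:Q} and \eqref{Eq:gamma} identify its polynomial: writing
$\dot p_0$ for $\partial_tp_t$ at $t=0$,
\[
\Big|D(T_mp_t)-\gamma t^2\int(T_m\dot p_0)^2\Big|\le C|t|^3\qquad(|t|\le1/C).
\]
Let $m\to\infty$. By Lemma~\ref{L:steps} and \eqref{Eq:L2},
\[
\big|L(\theta+th,\theta)-\gamma t^2h^TI_\theta h\big|\le C|t|^3.
\]
So $H^\theta=2\gamma I_\theta$ in the interior of $\Theta$, and by continuity
on all of $\Theta$. Sensitivity excludes $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
The printed reading is covered by Lemma~\ref{L:empty} below, so we keep to the
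dominated one.

The gradient of $L(\cdot,\theta)$ vanishes at $\theta$, by minimality at
interior points and by continuity elsewhere. Lemma~\ref{L:Fisher} and Taylor's
theorem give, uniformly over $\Theta$,
\begin{equation}\label{Eq:Taylor}
L(\theta',\theta)=\gamma(\theta'-\theta)^TI_\theta(\theta'-\theta)
+O(|\theta'-\theta|^3).
\end{equation}
The matrix $I_\theta$ is continuous and positive definite. Off the diagonal,
$L$ is positive, and it is continuous by Lemma~\ref{L:pairs}. Compactness
therefore gives a $c>0$ with $L(\theta',\theta)\ge c|\theta'-\theta|^2$ on
$\Theta\times\Theta$.

Fix $x$, and put
\[
V_k(\theta)=k^{M/2}\int_\Theta f(\theta'|x)\,A(kL(\theta',\theta))\,\mathrm{d}\theta',
\qquad
V(\theta)=f(\theta|x)\int_{\R^M}A(\gamma z^TI_\theta z)\,\mathrm{d}z.
\]
A linear change of variables shows that $V(\theta)$ is a positive constant
times $f(\theta|x)/\sqrt{|I_\theta|}$. So $V$ is continuous, and its maximisers
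form $\WF(x)$. Each $V_k$ is continuous by dominated convergence, and so has a
maximiser. As $\Theta$ is compact, $\hat{\theta}_{L,A}(x)$ is nonempty.

Let $\theta_k\to\theta^*$ in $\Theta$, along a subsequence of the indices.
Substitute $\theta'=\theta_k+z/\sqrt{k}$ in $V_k(\theta_k)$, taking the
integrand to be zero when $\theta'\notin\Theta$. The integrands are uniformly
bounded and vanish for $c|z|^2\ge a_0$. By \eqref{Eq:Taylor}, their upper limit
is at most $f(\theta^*|x)A(\gamma z^TI_{\theta^*}z)$, and they converge to this
value if $\theta^*$ is interior. Fatou's lemma gives
$\limsup V_k(\theta_k)\le V(\theta^*)$, and dominated convergence gives
$V_k(\theta)\to V(\theta)$ at each interior $\theta$.

If each $\theta_k$ maximises $V_k$, it follows that for every interior $\theta$,
\[
V(\theta)=\lim V_k(\theta)\le\limsup V_k(\theta_k)\le V(\theta^*).
\]
The interior is dense in $\Theta$, so $\theta^*\in\WF(x)$.
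\end{proof}

\subsection{Feasibility and necessity}

It remains to show that the dominated reading can be satisfied and that the
printed one cannot.

\subsubsection{Feasibility}

Take $\rho\ge6$ and the squared Hellinger distance
$L(p,q)=1-\int\sqrt{pq}$, which plainly satisfies the three axioms. A
derivative of $\sqrt{f_\theta}$ of order at most three is $\sqrt{f_\theta}$
times a polynomial of degree at most three in the ratios
$\partial^\alpha f_\theta/f_\theta$. It is thus bounded by a constant times
$\sqrt{W_f}$, and $L$ is smooth by dominated convergence. Its Hessian is
$I_\theta/4$, so it is sensitive. It is problem-continuous because, by
Scheff\'e's lemma, densities that converge in measure to a density also converge
in $L^1$.

Normal location families on a compact $\Theta$ are dominated for every $\rho$.
So, more generally, are exponential families on compact subsets of the interior
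of the natural parameter space.

\subsubsection{Necessity of an integrability condition}\label{S:necessity}

\begin{lemma}\label{L:empty}
In the printed reading, no well-behaved loss function satisfies both IRP and
IIA.
\end{lemma}

\begin{proof}
Suppose $L$ does. Lemma~\ref{L:pairs} applies, as its proof did not use IRO.
Let $q$ be the standard normal density on $\R^N$. Take nonzero smooth functions
$b_1,b_2,\ldots$ with integral zero and $|b_n|\le q/2$, supported in disjoint
unit balls that tend to infinity. For $n>M$,
\[
\lim_{t\to0}L(q+tb_1+b_n,q)=L(q+b_n,q)>0.
\]
We can therefore choose $t_n\in(0,1)$, strictly decreasing to zero, with
$L(q+t_nb_1+b_n,q)\ge nt_n$. Take smooth functions $\beta_n:\R\to[0,1]$ with
disjoint supports in $(0,1)$ and $\beta_n(t_n)=1$. For
$\theta=(\theta(1),\ldots,\theta(M))\in[0,1]^M$, set
\[
f_\theta=q+\sum_{j\le M}\theta(j)\,b_j+\sum_{n>M}\beta_n(\theta(1))\,b_n.
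\]
These are distinct positive densities. The sum is locally finite in $x$, so
$f_\theta(x)$ is jointly $C^\infty$, and with a uniform prior the problem is
well-behaved in the printed sense. Yet $L(t_ne_1,0)\ge nt_n$, so $L(\cdot,0)$ is
not differentiable at $0$. This contradicts smoothness.
\end{proof}

This completes the proof of Theorem~\ref{T:main} in both readings.

\begin{thebibliography}{99}

\bibitem{brand2018} M.~Brand, Risk-averse estimation, an axiomatic approach to
inference, and Wallace-Freeman without MML, arXiv:1806.10736 (2018).

\bibitem{wf} C.~S. Wallace, P.~R. Freeman, Estimation and inference by compact
coding, J. Roy. Statist. Soc. Ser. B 49 (1987) 240--265.

\bibitem{jermyn} I.~H. Jermyn, Invariant Bayesian estimation on manifolds,
Ann. Statist. 33 (2005) 583--605.

\bibitem{brand2024} M.~Brand, An axiomatisation of error intolerant estimation,
arXiv:2406.02031 (2024).

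\bibitem{cencov} N.~N. \v{C}encov, Statistical Decision Rules and Optimal
Inference, American Mathematical Society, 1982.

\bibitem{campbell} L.~L. Campbell, An extended \v{C}encov characterization of
the information metric, Proc. Amer. Math. Soc. 98 (1986) 135--141.

\bibitem{amari} S.~Amari, H.~Nagaoka, Methods of Information Geometry,
American Mathematical Society, 2000.

\bibitem{ay} N.~Ay, J.~Jost, H.~V. L\^e, L.~Schwachh\"ofer, Information
geometry and sufficient statistics, Probab. Theory Related Fields 162 (2015)
327--364.

\bibitem{le} H.~V. L\^e, The uniqueness of the Fisher metric as information
metric, arXiv:1306.1465.

\bibitem{bauer} M.~Bauer, M.~Bruveris, P.~W. Michor, Uniqueness of the
Fisher--Rao metric on the space of smooth densities, arXiv:1411.5577.

\bibitem{boman} J.~Boman, Differentiability of a function and of its
compositions with functions of one variable, Math. Scand. 20 (1967) 249--268.

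\bibitem{km} A.~Kriegl, P.~W. Michor, The Convenient Setting of Global
Analysis, American Mathematical Society, 1997.

\bibitem{bassett} R.~Bassett, J.~Deride, Maximum a posteriori estimators as a
limit of Bayes estimators, arXiv:1611.05917.

\bibitem{kechris} A.~S. Kechris, Classical Descriptive Set Theory, Springer,
1995.

\end{thebibliography}

\end{document}
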